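\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Comparison principles with respect to the volatility for one-dimensional diffusions with a nonlinear drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For two one-dimensional diffusions with a common drift $\mu$, ordered volatilities and inaccessible boundaries, we obtain the less volatile one from the other by a time change that erases excursions, and we compute the conditional Laplace transform of the (possibly infinite) clock. If $rx-\mu(x)$ is non-decreasing, the expected discount factor of the clock, given the whole less volatile path, is at least $e^{-rt}$. This orders the values of perpetual options, including lookback and knock-in options, without any convexity of the reward. For continuous $\mu$ the condition on the drift is necessary.

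At finite maturities we consider smooth time-homogeneous coefficients on $(0,\infty)$ under growth and non-degeneracy bounds, and non-negative, piecewise smooth, Lipschitz rewards. The American values of all convex rewards are non-decreasing in the volatility if and only if $|\mu|$ is convex. For such a drift, a given reward $g$ has this property if and only if it is convex wherever $\mu g'>rg$.
\end{abstract}

\section{Introduction}

Let $B$ be a Brownian motion on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions, and let $r>0$ be an interest rate. Consider a price process in an open interval $\mathcal I=(\alpha,\beta)$,
\begin{equation}\label{sde}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x\in\mathcal I,
\end{equation}
killed at the time $\zeta$ at which it leaves $\mathcal I$. We call it a $(\mu,\sigma)$-diffusion. {\it Every pair of coefficients in this article satisfies the following assumption.}

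\medskip
\noindent{\bf Assumption A.} The functions $\mu:\mathcal I\to\mathbb R$ and $\sigma:\mathcal I\to(0,\infty)$ are Borel, and $\mu$, $\sigma$, $1/\sigma$ are locally bounded.
\medskip

We ask when a larger volatility gives a larger value in the perpetual and finite-maturity problems
\begin{equation}\label{values}
V(x)\triangleq\sup_{\tau}E_x[e^{-r\tau}g(X_\tau);\tau<\zeta],\qquad
u(t,x)\triangleq\sup_{\tau\le t}E_x[e^{-r\tau}g(X_\tau);\tau<\zeta],
\end{equation}
where $g\ge0$. When it does, it also enlarges the continuation region.

For a linear drift there are two classical sufficient conditions. One is convexity of $g$; see \cite{BGW,EJS,Hobson,JT}. The other, found by Ekstr\"om \cite{Ek} for $\mu(x)=rx$, is that $g(x)/x$ is non-increasing. For a nonlinear drift, the theorem of Hajek \cite{Hajek} and its extensions by Jourdain and Pag\`es \cite{JP} need a convex drift and a non-decreasing convex (or directionally convex) reward. In the perpetual problem, Alvarez \cite{Al} obtained monotonicity in $\sigma$ from the convexity of the fundamental solutions. He showed that they are convex, under boundary and transversality conditions, when
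\begin{equation}\label{theta}
\theta(x)\triangleq rx-\mu(x)
\end{equation}
is non-decreasing.

Under this condition on $\theta$, Huang and Song \cite{HS} solve a perpetual employee stock option (ESO) problem and a perpetual barrier put problem. They prove volatility comparisons for the ESO and for the put without a barrier. They also observe \cite[Remark 3.6]{HS} that a change of drift can be handled by the comparison theorem for SDEs, whereas no such theorem is available for a change of volatility.

Our first main result supplies one. Let $X^i$ be $(\mu,\sigma_i)$-diffusions with $\sigma_1\le\sigma_2$ and the same starting point, and suppose for simplicity that they never leave $\mathcal I$. If $\theta$ is non-decreasing, we construct them together with a non-decreasing family $(T_t)$ of randomized stopping times of $X^2$ such that
\begin{equation}\label{intro}
X^2_{T_t}=X^1_t\ \text{ on }\{T_t<\infty\},\qquad E\big[e^{-rT_t}\,\big|\,X^1\big]\ge e^{-rt}
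\end{equation}
(Theorems \ref{thm-clock} and \ref{thm-path}). Thus the more volatile process retraces the whole path of the other one, and in discounted terms it is not late. The comparison of perpetual values follows, also for path-dependent rewards and for certain non-exponential discount factors (Theorem \ref{thm-perp}). For continuous drifts the condition on $\theta$ is necessary (Theorem \ref{thm-nec}). We also determine when the barrier put of \cite{HS} is monotone in the volatility (Proposition \ref{prop-barrier}).

Our second main result (Theorem \ref{thm-finite}) concerns finite maturities, where the condition on $\theta$ is no longer sufficient. Here $\mathcal I=(0,\infty)$, the coefficients are smooth and obey the bounds of Assumption C below, and the rewards are Lipschitz and piecewise smooth. Monotonicity in $\sigma$ at all maturities holds
\begin{itemize}
\item for all calls, or all ESOs, if and only if $\mu^+$ is convex;
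\item for all puts if and only if $\mu^-$ is convex;
\item for all convex rewards if and only if $|\mu|$ is convex.
\end{itemize}
When $|\mu|$ is convex, it holds for a given reward $g$ if and only if $g$ is convex wherever $\mu g'>rg$. To our knowledge this criterion is new even for $\mu(x)=rx$. Within our time-homogeneous setting it contains both classical sufficient conditions.

When $\mu\equiv0$, \eqref{intro} is the familiar continuous time change, of the kind used in \cite{Hajek,Hobson,JT,Ek}. A continuous time change preserves the scale function, so with a drift the clock must in general jump. Monroe \cite{Mo} proved that every semimartingale is some time change of Brownian motion, but here we need the law of the clock. Our construction draws on the Poisson structure of the excursions of a diffusion from its running extremum \cite{Fi}, on the fact that pruning Brownian excursions creates a drift \cite{Wa,AS}, and on multiparameter time changes \cite{Ku}. At finite maturities we exploit the known link between monotonicity in time and convexity in space (see \cite{Ek,BLU}). It shows that convexity can fail only where the drift favours the holder, so a maximum principle is needed only there.

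Section 2 contains preliminaries. The pathwise principle is proved in Section 3. Sections 4 and 5 treat perpetual and finite-maturity options, respectively.

\section{Some preliminaries on the fundamental solutions and excursions}

We use standard facts from \cite[Chapter II]{BS} and \cite[Section 5.5]{KS}. Equation \eqref{sde} has a weak solution which is unique in law. Let $\mathcal L\triangleq\frac12\sigma^2\frac{d^2}{dx^2}+\mu\frac d{dx}$, and let $\tau_y$ be the hitting time of $y$. For $\lambda>0$ there are positive $C^1$ functions $\psi_\lambda$ (increasing) and $\varphi_\lambda$ (decreasing), with absolutely continuous derivatives, which solve $\mathcal Lf=\lambda f$ a.e.\ and satisfy
\begin{equation}\label{hit}
E_x[e^{-\lambda\tau_y}]=
\begin{cases}\psi_\lambda(x)/\psi_\lambda(y),&x\le y,\\ \varphi_\lambda(x)/\varphi_\lambda(y),&x\ge y.\end{cases}
\end{equation}
We write $\psi=\psi_r$ and $\varphi=\varphi_r$. The next assumption is imposed only where stated.

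\medskip
\noindent{\bf Assumption B.}
\begin{enumerate}
\item[(i)] The function $\theta$ in \eqref{theta} is non-decreasing.
\item[(ii)] If $\alpha$ is finite and accessible, then $\mu(\alpha+)\le0$. If $\beta$ is finite and accessible, then $\mu(\beta-)\ge0$.
\end{enumerate}

The following lemma is essentially due to Alvarez \cite{Al}. We give a proof which needs no transversality condition.

\begin{lemma}\label{lem-convex}
Under Assumption B, $\mu\psi'\le r\psi$ and $\mu\varphi'\le r\varphi$ everywhere on $\mathcal I$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\psi$ at a point $x$ with $\mu(x)>0$. Put $\ell(y)\triangleq ry-\theta(x)$. Then $\ell(x)=\mu(x)$ and $\ell\le\mu$ on $(\alpha,x]$. Hence $(\mathcal L-r)\ell=r(\mu-\ell)\ge0$ there. For $\alpha<z<y<x$, Dynkin's formula at $\tau_z\wedge\tau_x$ gives
\[
\ell(y)\le\mu(x)\frac{\psi(y)}{\psi(x)}+\ell(z)^+E_y[e^{-r\tau_z}].
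\]
Let $z\downarrow\alpha$. The factor $\ell(z)^+$ is bounded, and it tends to zero if $\alpha=-\infty$ or $\mu(\alpha+)\le0$. In the remaining case $\alpha$ is inaccessible, and the expectation tends to zero. Therefore $\psi(y)/\psi(x)\ge1-r(x-y)/\mu(x)$. Now let $y\uparrow x$.
\end{proof}

Let $S$ be a scale function, so that $S'>0$ and $S''=-2\mu S'/\sigma^2$ a.e. Put $\mathcal J\triangleq S(\mathcal I)$ and $\varrho\triangleq(\sigma S')^2\circ S^{-1}$. If $N$ is a Brownian motion started in $\mathcal J$, then the formula
\begin{equation}\label{tc}
Y_{\Gamma_s}=S^{-1}(N_s),\qquad \Gamma_s\triangleq\int_0^s\frac{d\langle N\rangle_w}{\varrho(N_w)},
\end{equation}
used until $N$ leaves $\mathcal J$, defines a $(\mu,\sigma)$-diffusion $Y$. For a continuous path $f$ on a compact time interval, let $\Delta(f)\triangleq\int du/\varrho(f(u))$ if $f$ stays in $\mathcal J$, and $\Delta(f)\triangleq\infty$ otherwise. This is the duration of $f$ on the clock of $Y$.

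Let $W$ be a standard Brownian motion and $\overline W$ its running maximum. The excursions $e_k$ of $\overline W-W$ away from zero, indexed by the level $k$ of $\overline W$, form a Poisson point process with intensity $dk\otimes\mathbf n$. The excursions that reach height $\delta$ have $\mathbf n$-measure $1/\delta$, and from then on they are Brownian motions stopped at zero \cite[Chapter XII]{RY}.

\begin{lemma}\label{lem-exc}
For every $x\in\mathcal I$ and $\lambda>0$,
\[
\mathbf n\big(1-e^{-\lambda\Delta(S(x)-e)}\big)=\frac{\psi_\lambda'(x)}{S'(x)\psi_\lambda(x)},\qquad
\mathbf n\big(1-e^{-\lambda\Delta(S(x)+e)}\big)=\frac{|\varphi_\lambda'(x)|}{S'(x)\varphi_\lambda(x)} .
\]
\end{lemma}

\begin{proof}
Let $\Delta^\delta$ be the duration of the part of $S(x)-e$ which follows the first visit of $e$ to $\delta$, and let $\Delta^\delta=0$ if there is no such visit. Then $\Delta^\delta\uparrow\Delta(S(x)-e)$ as $\delta\downarrow0$. For small $\delta$, \eqref{hit} and \eqref{tc} give
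\[
\mathbf n\big(1-e^{-\lambda\Delta^\delta}\big)=\frac1\delta\left(1-\frac{\psi_\lambda(S^{-1}(S(x)-\delta))}{\psi_\lambda(x)}\right).
\]
The first formula follows by monotone convergence, and the second is symmetric.
\end{proof}

\section{On a pathwise comparison principle}

We start from the less volatile process and insert excursions into it. The first lemma shows that excursions inserted against the drift of a continuous semimartingale turn it into a local martingale.

Let $Z=Z_0+M+\int\varepsilon\,dQ$. Here $M$ is a continuous $(\mathcal F_t)$-local martingale, $Q$ is continuous, adapted and non-decreasing, $M_0=Q_0=0$, and $\varepsilon$ is predictable with values $\pm1$. Take $W$ independent of $\mathcal F_\infty$, and let $H_k\triangleq\inf\{u:W_u>k\}$. Define
\begin{gather*}
R_t\triangleq t+H_{Q_t},\qquad A_s\triangleq\inf\{t:R_t>s\},\qquad U_s\triangleq s-A_s,\\
D_s\triangleq\overline W_{U_s}-W_{U_s},\qquad N_s\triangleq Z_{A_s}-\varepsilon_{A_s}D_s .
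\end{gather*}

\begin{lemma}\label{lem-insert}
There is a filtration $(\mathcal E_s)$ in which $N$ is a continuous local martingale with $\langle N\rangle_s=\langle M\rangle_{A_s}+U_s$, and in which $R_\tau$ is a stopping time for every finite $(\mathcal F_t)$-stopping time $\tau$. Moreover, $N_{R_t}=Z_t$ for all $t$.
\end{lemma}

\begin{proof}
{\bf Step 1.} We first describe the paths. The process $R$ is right-continuous, $R_0=0$, and $R_t-t$ is non-decreasing. So $A$ and $U$ are continuous and non-decreasing, and
\begin{equation}\label{inv}
\{A_s>t\}=\{R_t<s\}.
\end{equation}
For $s\in[R_{t-},R_t]$ we have $A_s=t$ and $U_s\in[H_{Q_t-},H_{Q_t}]$. Consequently
\begin{equation}\label{max}
\overline W_{U_s}=Q_{A_s},\qquad s\ge0 .
\end{equation}
Also $D_{R_t}=0$, which gives $N_{R_t}=Z_t$. By continuity $D_{R_{t-}}=0$. Thus $D$ vanishes outside the open set $O\triangleq\bigcup_t(R_{t-},R_t)$, and $A$ is constant on each component of $O$.

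The subordinator $H$ is the sum of its jumps, so $O\cap[0,R_t]$ has length $H_{Q_t}=U_{R_t}$. Since $dU=ds$ on $O$, the measure $dU$ is carried by $O$. The measure $d\langle M\rangle_A$ does not charge $O$.

{\bf Step 2.} Next we construct the filtration. Let $(\mathcal F^1_t)$ and $(\mathcal F^2_u)$ be the usual augmentations of $\mathcal F_t\vee\sigma(W)$ and $\mathcal F_\infty\vee\sigma(W_w:w\le u)$. By independence, $M$ is an $\mathcal F^1$-local martingale and $W$ is an $\mathcal F^2$-Brownian motion. By \eqref{inv}, $A_s$ is an $\mathcal F^1$-stopping time. For $u\le s$,
\[
\{U_s<u\}=\{R_{s-u}<s\}=\{\overline W_u>Q_{s-u}\}\in\mathcal F^2_u,
\]
so $U_s$ is an $\mathcal F^2$-stopping time. Define the right-continuous filtration
\[
\mathcal E_s\triangleq\mathcal F^1_{A_s}\cap\mathcal F^2_{U_s}.
\]

Both $A$ and $U$ are adapted to it, because $A_s+U_s=s$. If $\xi$ is continuous and $(\mathcal F_t)$-adapted, then $\xi_{A_s}$ is $\mathcal F^1_{A_s}$-measurable. It is also $\mathcal F^2_{U_s}$-measurable, because the whole path of $\xi$ is $\mathcal F^2_0$-measurable. So $\xi_A$ is $\mathcal E$-adapted, and by a monotone class argument $\varepsilon_A$ is $\mathcal E$-predictable. In the same way $W_U$ is $\mathcal E$-adapted, and $\{R_\tau<s\}=\{\tau<A_s\}\in\mathcal E_s$.

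The processes $M_A$ and $W_U$ are continuous local martingales in $(\mathcal F^1_{A_s})$ and $(\mathcal F^2_{U_s})$, respectively. Being continuous and $\mathcal E$-adapted, they are $\mathcal E$-local martingales. Their brackets are $\langle M\rangle_A$ and $U$. These define mutually singular measures by Step 1, so $\langle M_A,W_U\rangle=0$ by the Kunita--Watanabe inequality.

{\bf Step 3.} Let $\gamma_s$ be the last zero of $D$ before $s$. The balayage formula \cite[Theorem VI.4.2]{RY} states that $\xi_{\gamma_s}D_s=\int_0^s\xi_{\gamma_w}\,dD_w$ for bounded predictable $\xi$. Step 1 shows that $A_{\gamma_s}=A_s$. Taking $\xi=\varepsilon_A$ and using \eqref{max}, we get
\[
\varepsilon_{A_s}D_s=\int_0^{A_s}\varepsilon\,dQ-\int_0^s\varepsilon_{A_w}\,dW_{U_w}.
\]
Therefore $N_s=Z_0+M_{A_s}+\int_0^s\varepsilon_{A_w}\,dW_{U_w}$, and the lemma follows from Step 2.
\end{proof}

We can now embed an arbitrary It\^o process in a given diffusion, with an explicit clock.

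\begin{theorem}\label{thm-clock}
Let $X$ be an It\^o process with values in $\mathcal I$,
\[
dX_t=b_t\,dt+\nu_t\,dB_t,\qquad X_0=x,
\]
where $b$ and $\nu$ are predictable. Put $\kappa_t\triangleq\nu_t^2/\sigma^2(X_t)$ and $c_t\triangleq b_t-\kappa_t\mu(X_t)$. On an extension of the probability space there exist a filtration $(\mathcal G_s)$, a $(\mu,\sigma)$-diffusion $Y$ relative to $(\mathcal G_s)$ with $Y_0=x$, and a non-decreasing $[0,\infty]$-valued process $T$ with $T_0=0$, such that:
\begin{enumerate}
\item[(i)] whenever $T_t<\infty$, the process $Y$ is alive at time $T_t$ and $Y_{T_t}=X_t$;
\item[(ii)] for every finite $(\mathcal F_t)$-stopping time $\tau$, $T_\tau$ is a $(\mathcal G_s)$-stopping time, and for all $\lambda>0$
\begin{equation}\label{laplace}
E\big[e^{-\lambda T_\tau}\,\big|\,\mathcal F_\infty\big]
=\exp\left\{-\int_0^\tau\Big(\lambda\kappa_t+c_t^+\frac{\psi_\lambda'}{\psi_\lambda}(X_t)+c_t^-\frac{|\varphi_\lambda'|}{\varphi_\lambda}(X_t)\Big)dt\right\}.
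\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z\triangleq S(X)$. By the It\^o--Tanaka and occupation time formulae,
\[
dZ_t=S'(X_t)\nu_t\,dB_t+S'(X_t)c_t\,dt.
\]
Apply Lemma \ref{lem-insert} with $dQ_t=S'(X_t)|c_t|\,dt$, and with $\varepsilon_t=1$ if $c_t\ge0$ and $\varepsilon_t=-1$ otherwise.

By the Dambis--Dubins--Schwarz theorem \cite[Theorem V.1.7]{RY}, on an extension of the space $N$ is a Brownian motion run with the clock $\langle N\rangle$. Apply \eqref{tc} to that Brownian motion. We obtain a $(\mu,\sigma)$-diffusion $Y$, relative to the twice time-changed filtration $(\mathcal G_s)$, for which \eqref{tc} holds with our $N$ until $N$ leaves $\mathcal J$. Set
\[
T_t\triangleq\Gamma_{R_t}\ \text{ if $N$ stays in $\mathcal J$ on $[0,R_t]$},\qquad T_t\triangleq\infty\ \text{ otherwise}.
\]
Then (i) follows from $N_{R_t}=Z_t$. Each of the two time changes maps a stopping time to a stopping time, and events known at the former are known at the latter. Hence $T_\tau$ is a $(\mathcal G_s)$-stopping time.

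Let $t(k)$ be the first time at which $Q$ reaches $k$. The components of $O$ correspond to the excursions $e_k$, and on such a component $N$ follows the path $Z_{t(k)}-\varepsilon_{t(k)}e_k$. Outside $O$ we have $N=Z_A\in\mathcal J$. Since $d\langle M\rangle_t/\varrho(Z_t)=\kappa_t\,dt$, Step 1 of the last proof gives
\[
T_\tau=\int_0^\tau\kappa_t\,dt+\sum_{k\le Q_\tau}\Delta\big(Z_{t(k)}-\varepsilon_{t(k)}e_k\big).
\]
This includes the case where both sides are infinite. Given $\mathcal F_\infty$, the only randomness left is that of the Poisson point process $(e_k)$. The exponential formula and the substitution $k=Q_t$ yield
\[
E\big[e^{-\lambda T_\tau}\,\big|\,\mathcal F_\infty\big]
=\exp\left\{-\lambda\int_0^\tau\kappa_t\,dt-\int_0^\tau\mathbf n\big(1-e^{-\lambda\Delta(Z_t-\varepsilon_te)}\big)\,dQ_t\right\}.
\]
By Lemma \ref{lem-exc} this is \eqref{laplace}.
\end{proof}

The next theorem is the main result of this section. The less volatile process may be degenerate and need not be Markov.

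\begin{theorem}[Pathwise comparison principle]\label{thm-path}
Let $(\mu,\sigma)$ satisfy Assumption B. Suppose that, until its exit time $\zeta$ from $\mathcal I$,
\[
dX_t=\mu(X_t)\,dt+\nu_t\,dB_t,\qquad |\nu_t|\le\sigma(X_t),\qquad X_0=x .
\]
Let $\rho$ be a stopping time with $\rho<\zeta$ on $\{\zeta<\infty\}$; if $X$ never leaves $\mathcal I$, one may take $\rho=\infty$. Let $(Y,T)$ be given by Theorem \ref{thm-clock} for the process $X$ stopped at $\rho$. Then for every finite stopping time $\tau\le\rho$,
\begin{equation}\label{main}
Y_{T_\tau}=X_\tau\ \text{ on }\{T_\tau<\infty\},\qquad E\big[e^{-rT_\tau}\,\big|\,\mathcal F_\infty\big]\ge e^{-r\tau}.
\end{equation}
If in addition $\mu$ is non-increasing, then $E[T_\tau\,|\,\mathcal F_\infty]\le\tau$.
\end{theorem}

\begin{proof}
Before $\rho$ we have $\kappa_t\le1$ and $c_t=(1-\kappa_t)\mu(X_t)$. By Lemma \ref{lem-convex}, the integrand in \eqref{laplace} with $\lambda=r$ is at most $r\kappa_t+r(1-\kappa_t)=r$. This proves \eqref{main}.

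If $\mu$ is non-increasing, Assumption B holds for every $r>0$, while $T$ does not depend on $r$. Let $r\downarrow0$ in $E[(1-e^{-rT_\tau})/r\,|\,\mathcal F_\infty]\le\tau$.
\end{proof}

\begin{remark}
Seen from $Y$, the clock skips downward excursions where $\mu>0$ and upward excursions where $\mu<0$. What remains of the path is traversed faster by $Y$ than by $X$. Assumption B guarantees that this gain pays for the skipped excursions.
\end{remark}

\section{On perpetual options}

In this section stopping times may be randomized; that is, suprema are taken over all filtered spaces carrying a solution of \eqref{sde}. As is well known, this does not change the values \eqref{values}.

Let $w:[0,t]\to\mathcal I$ and $w':[0,t']\to\mathcal I$ be continuous paths. We say that $w'$ {\it retraces} $w$ if $w=w'\circ f$ for a non-decreasing map $f:[0,t]\to[0,t']$ with $f(0)=0$ and $f(t)=t'$. A measurable functional $G\ge0$ is called {\it monotone} if $G(w)\le G(w')$ whenever $w'$ retraces $w$. An example is
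\[
G(w)=g\big(w(t),\max w,\min w\big),
\]
where $g\ge0$ is Borel, arbitrary in its first argument, non-decreasing in the second and non-increasing in the third. This covers the rewards in \eqref{values}, as well as lookback, Russian and knock-in options. The maximal drawdown and the number of upcrossings of an interval are also monotone.

\begin{theorem}\label{thm-perp}
Let $\sigma_1\le\sigma_2$, and let $(\mu,\sigma_2)$ satisfy Assumption B. Let $G$ be monotone, and let $\Phi:[0,1]\to[0,\infty)$ be convex and non-decreasing with $\Phi(0)=0$. Then the values
\[
V_i(x)\triangleq\sup_\tau E_x\big[\Phi(e^{-r\tau})\,G(X^i|_{[0,\tau]});\ \tau<\zeta\big]
\]
of the $(\mu,\sigma_i)$-diffusions satisfy $V_1\le V_2$. If $\mu$ is non-increasing, then $\Phi(e^{-r\tau})$ may be replaced by any non-negative, convex, non-increasing function of $\tau$.
\end{theorem}

\begin{proof}
Let $\rho_n$ be the minimum of $n$ and the exit time of $X^1$ from the $n$th of a sequence of compact intervals increasing to $\mathcal I$. Given $\tau$, put $\tau_n\triangleq\tau\wedge\rho_n$ and apply Theorem \ref{thm-path} with $\rho=\rho_n$ and $\sigma=\sigma_2$. Jensen's inequality gives
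\[
\Phi(e^{-r\tau_n})\le E\big[\Phi(e^{-rT_{\tau_n}})\,\big|\,\mathcal F_\infty\big].
\]
On $\{T_{\tau_n}<\infty\}$ the path $Y|_{[0,T_{\tau_n}]}$ retraces $X^1|_{[0,\tau_n]}$. Therefore
\[
E\big[\Phi(e^{-r\tau})G(X^1|_{[0,\tau]});\tau<\rho_n\big]
\le E\big[\Phi(e^{-rT_{\tau_n}})G(Y|_{[0,T_{\tau_n}]});T_{\tau_n}<\infty\big]\le V_2(x).
\]
Let $n\to\infty$. For the last assertion, apply Jensen's inequality to $E[T_{\tau_n}|\mathcal F_\infty]\le\tau_n$ instead.
\end{proof}

The condition on $\theta$ cannot be weakened, even for the rewards $g=I_{\{x\}}$.

\begin{theorem}\label{thm-nec}
Let $\mu$ be continuous, and suppose that $\theta$ is not non-decreasing. For any $\sigma$ there are volatilities $\sigma_1\le\sigma_2$, equal to $\sigma$ outside a compact subset of $\mathcal I$, and points $x,y\in\mathcal I$, such that $E_y[e^{-r\tau_x}]$ is strictly larger under $\sigma_1$ than under $\sigma_2$.
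\end{theorem}

\begin{proof}
We assume that no such example exists and show that $\theta$ is non-decreasing. Let $\mu>0$ on $[y_0,x_0]\subset\mathcal I$. Multiply $\sigma$ by $\epsilon>0$ on this interval, and let $\psi^\epsilon$ be the corresponding increasing solution.

Fix $y_0<y<x<x_0$. As $\epsilon\to0$, the diffusion started at $y$ converges, until it leaves $[y_0,x_0]$, to the solution of $\dot z=\mu(z)$. This solution is unique because $\mu>0$. Hence
\[
\frac{\psi^\epsilon(y)}{\psi^\epsilon(x)}\longrightarrow\frac{\psi^0(y)}{\psi^0(x)},\qquad\text{where }\ \psi^0(x)\triangleq\exp\int_{y_0}^x\frac{r\,dz}{\mu(z)} .
\]
By our assumption the left side is non-decreasing in $\epsilon$, so it dominates its limit. Letting $y\uparrow x$ gives $\mu(\psi^\epsilon)'\le r\psi^\epsilon$. By the differential equation, $\psi^\epsilon$ is convex on $(y_0,x_0)$, and hence so is $\psi^0$.

Since $(\psi^0)'=r\psi^0/\mu$, the function $h\triangleq\mu/\psi^0$ is non-increasing. Thus $d\mu=\psi^0\,dh+r\,dx\le r\,dx$. So $\theta$ is non-decreasing on each component of $\{\mu>0\}$, and by symmetry on each component of $\{\mu<0\}$. Finally, if $z_1\le z_2$ are the first and last zeros of $\mu$ in an interval $[y,x]$, then $\theta(y)\le\theta(z_1)=rz_1\le rz_2=\theta(z_2)\le\theta(x)$.
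\end{proof}

Even when the drifts differ, the clock of Theorem \ref{thm-clock} accounts for every comparison that is valid for all rewards.

\begin{proposition}\label{prop-complete}
Let $V_i$ be the perpetual value in \eqref{values} for a $(\mu_i,\sigma_i)$-diffusion $X^i$. Let $\Lambda(X^1_t)$ denote the integrand in \eqref{laplace} for $X=X^1$, $(\mu,\sigma)=(\mu_2,\sigma_2)$ and $\lambda=r$. Then $V_1\le V_2$ for all Borel $g\ge0$ if and only if $\Lambda\le r$ a.e. In that case \eqref{main} holds for $X=X^1$.
\end{proposition}

\begin{proof}
The process $X^1$ spends no time in Lebesgue null sets. So $\Lambda\le r$ a.e.\ implies \eqref{main}, and then $V_1\le V_2$ as in Theorem \ref{thm-perp}.

Conversely, let $f$ be one of the fundamental solutions $\psi,\varphi$ of $X^2$. For $g=f$ we have $V_2=f$, and hence $V_1=f$. So $f$ is $r$-excessive for $X^1$, and $\mathcal L_1f\le rf$ a.e. Since $\mathcal L_1f=\kappa rf+cf'$ a.e., we obtain $\Lambda=\max\{\mathcal L_1\psi/\psi,\ \mathcal L_1\varphi/\varphi\}\le r$ a.e.
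\end{proof}

We close this section with the barrier put of \cite{HS},
\[
V(x)=\sup_\tau E_x[e^{-r\tau}(q-X_\tau)^+;\ \tau<\tau_d],\qquad 0<q<d,\quad x\in(0,d).
\]

\begin{proposition}\label{prop-barrier}
Let $\theta$ be non-decreasing on $(0,\infty)$, and consider volatilities on $(0,\infty)$ for which $0$ is inaccessible.
\begin{enumerate}
\item[(i)] If $\mu(d-)\ge0$, then $\sigma_1\le\sigma_2$ implies $V_1\le V_2$.
\item[(ii)] If $\mu(d-)<0$, then for every $\sigma_1$ there is $\sigma_2\ge\sigma_1$ with $V_2\le V_1$ and $V_2\ne V_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is Theorem \ref{thm-perp} with $\mathcal I=(0,d)$.

For (ii), note that on $(q,d)$ the function $V_1$ is a positive solution of $\mathcal L_1f=rf$ which vanishes at $d$. So $V_1'(d-)<0$, and $\frac12\sigma_1^2V_1''=rV_1-\mu V_1'<0$ a.e.\ on some interval $(z,d)$ with $z>q$. Let $\sigma_2=2\sigma_1$ on $(z,d)$ and $\sigma_2=\sigma_1$ elsewhere.

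Then $V_1$ is $r$-superharmonic for $X^2$ on $(0,z)$ and on $(q,d)$. This property is local, since it amounts to concavity after a change of variables \cite{DK}. So $V_1$ is an $r$-excessive majorant of the reward for $X^2$, which gives $V_2\le V_1$. The two functions differ, because on $(z,d)$ we have $\mathcal L_2V_2=rV_2$ and $\mathcal L_2V_1<rV_1$.
\end{proof}

\section{On American options with a finite maturity}

Throughout this section $\mathcal I=(0,\infty)$, $p_m(x)\triangleq x^m+x^{-m}$, and all coefficients satisfy the following assumption.

\medskip
\noindent{\bf Assumption C.} The functions $\mu$ and $\sigma$ are $C^\infty$. For some constants $C,k\ge1$ we have $\mu(x)\ge-Cx$ on $(0,1]$ and, on all of $\mathcal I$,
\[
\mu'\le C,\qquad|\mu|\le Cp_k,\qquad x/C\le\sigma(x)\le Cx,\qquad|\sigma'(x)|+x|\sigma''(x)|\le C .
\]

A reward $g\ge0$ is {\it admissible} if it is Lipschitz, it is $C^\infty$ outside a finite set $\mathcal N$, the functions $g'$ and $g''$ have finite one-sided limits on $\mathcal N$, and $|g''|$ is bounded by a multiple of some $p_m$. Write
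\[
a\triangleq\tfrac12\sigma^2,\qquad\mathcal Df\triangleq\mu f'-rf,\qquad\mathcal Af\triangleq af''+\mathcal Df .
\]
Thus $\mathcal Dg$ is the rate of gain from waiting when there is no noise. The precise meaning of ``$g$ is convex wherever $\mu g'>rg$'' is the following.

\medskip
\noindent{\bf Condition (G).}
\begin{enumerate}
\item[(G1)] If $x\notin\mathcal N$ and $\mathcal Dg(x)>0$, then $g''(x)\ge0$.
\item[(G2)] If $x\in\mathcal N$ and $\max\{\mathcal Dg(x-),\mathcal Dg(x+)\}>0$, then $g'(x-)\le g'(x+)$.
\end{enumerate}
We also need a condition on the drift.

\medskip
\noindent{\bf Condition (M).} Either $|\mu|$ is convex; or $g$ is non-decreasing and $\mu^+$ is convex; or $g$ is non-increasing and $\mu^-$ is convex.
\medskip

We shall use an elementary fact: a continuous function which dominates a convex function, and which is locally convex wherever it is strictly larger, is convex. In particular, $\mu^+$ is convex if and only if $\mu''\ge0$ on $\{\mu>0\}$. Likewise $\mu^-$ is convex if and only if $\mu''\le0$ on $\{\mu<0\}$, and $|\mu|$ is convex if and only if both hold.

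We record some standard properties of the value $u$ in \eqref{values}. Assumption C gives $\mathcal Lp_m\le C_mp_m$ for all $m\ge1$. So $X$ never leaves $\mathcal I$, and $E_x\sup_{s\le t}p_m(X_s)$ is locally bounded in $(t,x)$. For $x<y$, solutions driven by the same Brownian motion are ordered, and $e^{-Cs}(X^y_s-X^x_s)$ is a supermartingale. So $u(t,\cdot)$ is Lipschitz, locally uniformly in $t$, and it inherits any monotonicity of $g$. Also $u$ is continuous, and it is non-decreasing in $t$. In the continuation region $\mathcal C\triangleq\{(t,x):u(t,x)>g(x)\}$ it is smooth and solves $u_t=\mathcal Au$ (see \cite{PS}). Since $u_t\ge0$ and $u\ge0$, we have
\begin{equation}\label{key}
-au_{xx}\le\mathcal Du\le\mu u_x\qquad\text{in }\mathcal C .
\end{equation}

\begin{lemma}\label{lem-smooth}
Let $g$ be admissible and satisfy (G), and let $\eta>0$. There is a $C^\infty$ admissible reward $\tilde g$, with any monotonicity that $g$ has, such that $|\tilde g-g|\le\eta$ and
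\begin{equation}\label{Geta}
\min\{\mathcal D\tilde g/a,\ -\tilde g''\}\le\eta\quad\text{on }\mathcal I .
\end{equation}
\end{lemma}

\begin{proof}
Let $j$ be a smooth probability density which is positive exactly on $(-1,1)$, and let $j_\delta\triangleq\delta^{-1}j(\cdot/\delta)$. Let $\chi:\mathcal I\to[0,1]$ be smooth, compactly supported, and equal to one near $\mathcal N$. For small $\delta$ define $g_\delta$ by
\[
g_\delta'=(1-\chi)g'+\chi\,(j_\delta*g'),\qquad g_\delta(0+)=g(0+)+\int\chi\,|j_\delta*g'-g'|\,dx .
\]
Then $g_\delta$ is smooth and admissible and has any monotonicity of $g$. Moreover $g_\delta\ge g$, and $g_\delta\to g$ uniformly. By (G1), $g_\delta$ satisfies \eqref{Geta} outside the support of $\chi$.

Suppose that \eqref{Geta} fails for $g_{\delta_n}$ at $x_n$, where $\delta_n\to0$. We may assume $x_n\to x\in\mathcal I$. If $x\notin\mathcal N$, passing to the limit contradicts (G1). If $x\in\mathcal N$, we may assume $(x_n-x)/\delta_n\to y\in[-\infty,\infty]$. Put $\pi\triangleq\int_{-\infty}^yj$ and $J\triangleq g'(x+)-g'(x-)$. Then
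\begin{align*}
\mathcal Dg_{\delta_n}(x_n)&=(1-\pi)\mathcal Dg(x-)+\pi\mathcal Dg(x+)+o(1),\\
g_{\delta_n}''(x_n)&=(1-\pi)g''(x-)+\pi g''(x+)+J\,j_{\delta_n}(x_n-x)+o(1).
\end{align*}
The first line has a positive limit, so $J\ge0$ by (G2). If $J>0$ and $|y|<1$, the second line tends to $+\infty$. Otherwise $J=0$ or $\pi\in\{0,1\}$. Then $\mathcal Dg>0$ on each side of $x$ that has positive weight, and $g''\ge0$ on that side by (G1). In all cases $\liminf g_{\delta_n}''(x_n)\ge0$, which contradicts $g_{\delta_n}''(x_n)<-\eta$.
\end{proof}

The next lemma is a form of the smooth-fit principle.

\begin{lemma}\label{lem-fit}
Let $g$ be admissible and $C^\infty$. If points $(t_n,x_n)\in\mathcal C$ converge to $(t_0,x_0)\in([0,\infty)\times\mathcal I)\setminus\mathcal C$, then $u_x(t_n,x_n)\to g'(x_0)$.
\end{lemma}

\begin{proof}
Put $f\triangleq u-g\ge0$. By \eqref{key}, near $(t_0,x_0)$ we have $f_{xx}\ge-2C_1$ wherever $f>0$, for a constant $C_1\ge0$. So the functions $f(t,x)+C_1x^2$ are convex in $x$ near $x_0$. Derivatives of convergent convex functions converge at points where the limit is differentiable. It is therefore enough to prove that $f(t_0,x_0\pm h)=O(h^2)$.

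This is trivial if $t_0=0$, so let $t_0>0$. Dynkin's formula gives
\[
0\le u(t,x)-u(s,x)\le\int_s^tE_x|\mathcal Ag(X_w)|\,dw,\qquad s<t,
\]
so $f$ is locally Lipschitz in $t$. Let $\rho$ be the minimum of $t_0$ and the exit time from $(x_0-h,x_0+h)$. Then $E_{x_0}\rho=O(h^2)$ and $P_{x_0}(X_\rho=x_0\pm h)\to\frac12$. Since $e^{-rs}u(t_0-s,X_s)$ is a supermartingale, Dynkin's formula for $g$ yields
\[
0=f(t_0,x_0)\ge E_{x_0}[e^{-r\rho}f(t_0-\rho,X_\rho)]-O(h^2)\ge e^{-rt_0}E_{x_0}[f(t_0,X_\rho)]-O(h^2).
\]
As $f\ge0$, the claim follows.
\end{proof}

\begin{lemma}\label{lem-gamma}
If $g$ is admissible and (G) and (M) hold, then $u_{xx}\ge0$ in $\mathcal C$.
\end{lemma}

\begin{proof}
Differentiating the equation for $u$ twice, we obtain in $\mathcal C$
\begin{equation}\label{gamma}
(\partial_t-\mathcal B)u_{xx}=\mu''u_x,\qquad\mathcal Bf\triangleq af''+(2a'+\mu)f'+(a''+2\mu'-r)f .
\end{equation}
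Let $P\triangleq p_{k+3}\ge2$. By Assumption C there is $\lambda>0$, independent of $g$, with $\mathcal BP<\lambda P$. Fix $\eta>0$ and replace $g$ by the reward $\tilde g$ of Lemma \ref{lem-smooth}, keeping the notation $g,u,\mathcal C$. We shall show that
\begin{equation}\label{claim}
F\triangleq u_{xx}+\eta e^{\lambda t}P>0\quad\text{in }\mathcal C .
\end{equation}
This suffices. Indeed, the replacement changes $u$ by at most $\eta$, so each compact subset of the original continuation region lies in the new one for small $\eta$, and we may let $\eta\to0$.

Fix $t_1>0$ and put $\mathcal K\triangleq\{(t,x)\in\mathcal C:t\le t_1,\ F(t,x)\le0\}$.

{\bf Step 1.} We show that $\mathcal K$ is compact. On $\mathcal K$, \eqref{key} gives $\eta P\le|\mu u_x|/a\le C_2p_{k+2}$. So $x$ stays in a compact subset of $\mathcal I$. Suppose that points $(t_n,x_n)\in\mathcal K$ converge to $(t_0,x_0)\notin\mathcal C$. At these points $u_{xx}\le-2\eta$, and hence $\mathcal Du\ge2\eta a$ by \eqref{key}. Lemma \ref{lem-fit} gives $\mathcal Dg(x_0)\ge2\eta a(x_0)$. By \eqref{Geta}, $g''(x_0)\ge-\eta$.

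It follows that $\mathcal Ag>0$ on an open interval $O\ni x_0$. By Dynkin's formula $(0,\infty)\times O\subset\mathcal C$, which forces $t_0=0$. But $u$ solves $u_t=\mathcal Au$ in this strip with smooth initial data, so $u_{xx}(t_n,x_n)\to g''(x_0)\ge-\eta$. This contradicts $u_{xx}(t_n,x_n)\le-2\eta$.

{\bf Step 2.} Suppose that $\mathcal K$ is not empty, and take a point of $\mathcal K$ with the smallest time coordinate. Since $\mathcal C$ is open and $F>0$ in $\mathcal C$ at earlier times, at this point we have $F=F_x=0$, $F_{xx}\ge0$ and $F_t\le0$. Thus $(\partial_t-\mathcal B)F\le0$.

On the other hand $u_{xx}<0$ there, so $\mu u_x>0$ by \eqref{key}. By (M) this implies $\mu''u_x\ge0$. Then \eqref{gamma} gives
\[
(\partial_t-\mathcal B)F=\mu''u_x+\eta e^{\lambda t}(\lambda P-\mathcal BP)>0,
\]
a contradiction. This proves \eqref{claim}.
\end{proof}

For a fixed drift, call $g$ {\it monotone in the volatility} if $u_{\sigma_1}\le u_{\sigma_2}$ on $[0,\infty)\times\mathcal I$ whenever $\sigma_1\le\sigma_2$ satisfy Assumption C. We can now prove the main result of this section.

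\begin{theorem}\label{thm-finite}
Let $\mu$ satisfy Assumption C.
\begin{enumerate}
\item[(i)] An admissible reward which is monotone in the volatility satisfies (G).
\item[(ii)] If an admissible reward satisfies (G), and (M) holds, then it is monotone in the volatility.
\item[(iii)] All calls $(x-K)^+$, $K>0$, are monotone in the volatility if and only if $\mu^+$ is convex. The same is true for the ESO rewards $\max\{l,x\}-K$, $l>K>0$. All puts $(K-x)^+$ are monotone in the volatility if and only if $\mu^-$ is convex. All convex admissible rewards are so if and only if $|\mu|$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with an observation on short maturities. Let $O$ be a small open interval around $x$. For starting points $y$ near $x$, the probability of leaving $O$ before time $t$ is $O(t^n)$ for every $n$, uniformly in $y$. By the Cauchy--Schwarz inequality, forcing exercise no later than that exit changes $u(t,y)$ by $O(t^3)$. In particular, if $h$ is smooth and $h\ge g$ near $x$, then Dynkin's formula gives
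\begin{equation}\label{upper}
u(t,y)\le h(y)+t\,(\mathcal Ah(x))^++o(t)\qquad\text{as }t\to0,\ y\to x .
\end{equation}

\noindent{\bf Proof of (i).} Fix $\sigma$, and let $\Xi_t$ be the flow of $\dot z=\mu(z)$. Since $u_\sigma\ge u_{\epsilon\sigma}$ for $0<\epsilon<1$, letting $\epsilon\to0$ gives
\begin{equation}\label{lower}
u_\sigma(t,y)\ge e^{-rt}g(\Xi_t(y)).
\end{equation}
If $x\notin\mathcal N$, take $y=x$ and $h=g$. Then \eqref{upper} and \eqref{lower} give $\mathcal Dg(x)\le(\mathcal Ag(x))^+$, which is (G1).

Suppose that (G2) fails at $x$. Then $g'(x+)<g'(x-)$, and $\mu(x)\ne0$ because $g\ge0$. Assume $\mu(x)>0$, the other case being symmetric. Then $\mathcal Dg(x-)>0$. For $p\in(g'(x+),g'(x-))$ let
\[
h(y)\triangleq g(x)+p(y-x)-C_3(y-x)^2,
\]
with $C_3$ so large that $\mathcal Ah(x)<0$. We have $h\ge g$ near $x$. Take $y=\Xi_{-t}(x)=x-\mu(x)t+o(t)$ in \eqref{upper} and \eqref{lower}. This gives
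\[
e^{-rt}g(x)\le g(x)-p\mu(x)t+o(t),
\]
so $\mu(x)p\le rg(x)$. Letting $p\uparrow g'(x-)$ we get $\mathcal Dg(x-)\le0$, a contradiction.

\medskip
\noindent{\bf Proof of (ii).} Let the index $i$ refer to $\sigma_i$. Outside $\mathcal C_1$ we have $u_1=g\le u_2$. For $(t,x)\in\mathcal C_1$, let $\tau\le t$ be the first time $s$ at which $(t-s,X^2_s)\notin\mathcal C_1$. Before $\tau$, the process $e^{-rs}u_1(t-s,X^2_s)$ has drift $e^{-rs}(a_2-a_1)\,\partial_{xx}u_1$, which is non-negative by Lemma \ref{lem-gamma}. By localization and dominated convergence,
\[
u_1(t,x)\le E_x[e^{-r\tau}g(X^2_\tau)]\le u_2(t,x).
\]

\noindent{\bf Proof of (iii).} Convex rewards satisfy (G), so sufficiency follows from (ii).

Suppose that $\mu^+$ is not convex. Choose $x$ with $\mu(x)>0>\mu''(x)$, and then $0<K<l<x$ with $r(x-K)<\mu(x)$. For both the call and the ESO, $g(y)=y-K$ and $\mathcal Ag=\mathcal Dg>0$ on an interval $O$ around $x$. If exercise is forced no later than the exit from $O$, it is therefore optimal to wait as long as possible. Two applications of Dynkin's formula give
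\begin{equation}\label{expand}
u_\sigma(t,x)=g(x)+t\,\mathcal Dg(x)+\frac{t^2}2\big(\mathcal D^2g+a\mu''g'\big)(x)+o(t^2).
\end{equation}
As $(\mu''g')(x)<0$, we get $u_{2\sigma}(t,x)<u_\sigma(t,x)$ for small $t>0$.

If $\mu^-$ is not convex, choose $x$ with $\mu(x)<0<\mu''(x)$, and a put with $0<r(K-x)<-\mu(x)$. The same argument applies. Finally, $|\mu|$ is convex exactly when both $\mu^+$ and $\mu^-$ are.
\end{proof}

\begin{remark}
For European options, \eqref{expand} holds whatever the sign of $\mathcal Dg(x)$. So all European calls and puts can be monotone in the volatility only if $\mu$ is affine. The right to exercise early is what enlarges this class to the drifts with $|\mu|$ convex, such as $\mu(x)=(1-x)^3$, which is neither convex nor concave.
\end{remark}

\begin{remark}
Inequality \eqref{key} relies on time-homogeneity, whereas \cite{Ek} allows time-dependent volatilities. Also, Theorem \ref{thm-finite} does not decide the case of an individual reward which satisfies (G) when (M) fails.
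\end{remark}

\begin{example}
Let $\mu(x)=(r-\delta)x$, where $\delta\ge0$ is a dividend yield. Then (M) holds, so (G) is necessary and sufficient. It holds for convex $g$. When $\delta=0$ it also holds if $g(x)/x$ is non-increasing, since then $\mathcal Dg=r(xg'-g)\le0$. The capped call $(\min\{x,L\}-K)^+$, $L>K>0$, is monotone in the volatility if and only if $\delta L\ge rK$.

Next consider the American condor of Jung, Oh and Woo \cite{JOW}. Its reward has a plateau of height $h$ on $[k_1,k_2]$, slopes $\pm1$ on the two sides, and flat tails. It is monotone in the volatility if and only if
\[
(r-\delta)k_1\le rh\qquad\text{and}\qquad(\delta-r)k_2\le rh .
\]
The first inequality is the sufficient condition obtained in \cite{JOW} for the call side in the Black--Scholes model.
\end{example}

\begin{example}
Let $\mu(x)=\gamma x(1-x)$ with $0<\gamma\le r$. Then $\theta$ is increasing, so by Theorem \ref{thm-perp} every perpetual value in \eqref{values} is non-decreasing in the volatility. Here $\mu^-$ is convex and $\mu^+$ is not. Hence American puts keep this property at every maturity, while some ESOs with a short maturity strictly lose value when the volatility is doubled. In particular, the volatility comparison of \cite{HS} for the ESO does not extend to finite maturities.
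\end{example}

\end{document}
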